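# A Short Proof of FDR Control for Change Detection in Reconfigurable Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Lee, Chen and Li that the SHEREF procedure and its two boosted versions control the false discovery rate at every time in a sensor network whose membership changes. We give one short, self-contained proof for all three procedures. Once the history is fixed, the inequality that defines a sensor's boosting factor directly bounds that sensor's share of the false discovery rate. No conversion to p-values or external multiple-testing theorem is needed. The proof also shows that the time independence assumed for the most powerful procedure can be dropped. We use the recursively defined statistic analyzed in the original proof. An example shows that the theorem fails for the slightly different closed form printed in that paper.

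## I. Introduction

Sequential change detection asks for a prompt alarm after the distribution of a data stream changes, with few alarms beforehand. Its standard statistics go back to [1]–[3]. With many streams, two problems arise. One is to pool evidence about a shared change [4], [5]. The other is to identify which streams have changed while limiting an error such as the false discovery rate (FDR) [6], [7]. See [8] for a survey.

Lee, Chen and Li [9] treat the second problem when the data are dependent and sensors can be removed or added adaptively. Their SHEREF procedure applies the e-BH rule of Wang and Ramdas [10] to Shiryaev–Roberts statistics. Two variants, SHEREF-GD and SHEREF-TIPD, first enlarge the statistics by boosting factors. Their main result [9, Theorems IV.2 and IV.3] is that all three control the FDR at each time. The unboosted case with a fixed network is also covered by Dandapanthula and Ramdas [7, Proposition 3.3].

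To our knowledge, the only existing proof of the full result is that of [9]. Most of its length is spent on SHEREF-TIPD. Following [10], it rounds the statistics and converts them to p-values, using an independent copy of each likelihood ratio. It then applies a conditional version of a lemma of Blanchard and Roquain [11]. This takes four auxiliary lemmas, two of which are proved by reference to earlier papers.

We show that this machinery is unnecessary. The detection threshold has finitely many possible values, and the definition of the boosting factor already supplies the required tail bound at each of them. Our contributions are the following.

1. *One elementary proof:* All three guarantees follow from one conditional inequality and a count of active sensors. Positive dependence is used only to show that certain subintervals of $[0,1]$ are disjoint.
2. *Fewer assumptions:* Neither the time independence condition nor the independent sensor addition condition of [9] is used. In particular, SHEREF-TIPD is valid under weaker assumptions, a possibility raised in [9, Section VII].
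3. *A correction:* The statistic is described in [9] by both a closed form and a recursion, and these disagree once sensors are added. The proof there uses the recursion, as does ours. We show that the closed form does not control the FDR in general.

The ingredients have earlier sources. The mean identity in Theorem IV.1 is from [9]. Bounding only the sum of the null means is the idea behind compound e-values [12]. The pointwise bound under general dependence is from [10]. Conditioning on random weights and then averaging is used in [13], where the weights are independent of a vector of p-values and the weighted Benjamini–Hochberg theorem is invoked. Lemma B.1 is the inequality underlying the proof of Benjamini and Yekutieli [14], and our intervals are a geometric form of the telescoping sum in [14]–[16]. What is new is the direct route from these facts to the full theorem.

Sections II and III describe the model and the procedures. Section IV states the results and compares the proofs. Section V gives two examples, and Section VI concludes. The two short appendices contain the entire proof.

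## II. Problem Setup

### A. Reconfigurable Sensor Networks

Sensors $k$ and times $t$ are positive integers. At time $t$, a controller chooses a possibly random finite set $A_t$ of active sensors, and $X_{k,t}$ is observed for $k\in A_t$. Let $\mathcal F_t$ be generated by the active sets and observations up to time $t$, with $\mathcal F_0$ trivial. We call
$$\mathcal G_t=\sigma(\mathcal F_{t-1},A_t)$$
the *history* at time $t$. After seeing the new data, a procedure reports an $\mathcal F_t$-measurable set $D_{t+1}\subseteq A_t$.

### B. Change Point Models

Sensor $k$ has an unknown deterministic change point $\tau_k\in\{0,1,\dots,\infty\}$. Write $N_t=\{k:\tau_k\ge t\}$ for the sensors that have not changed at time $t$.

**Assumption II.1.** Given $\mathcal G_t$, the observation $X_{k,t}$ of an active sensor has density $f_{0,k,t}$ if $t\le\tau_k$ and density $f_{1,k,t}$ otherwise. These densities may depend on the history, share a dominating measure, and satisfy $\{f_{1,k,t}>0\}\subseteq\{f_{0,k,t}>0\}$.

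**Assumption II.2.** For a constant $K\ge1$, almost surely $|A_t|\le K$ for all $t$.

For $k\in A_t$, put $L_{k,t}=f_{1,k,t}(X_{k,t})/f_{0,k,t}(X_{k,t})$. Integrating against $f_{0,k,t}$ gives
$$\mathbb E[L_{k,t}\mid\mathcal G_t]=1\quad\text{on }\{k\in A_t\},\text{ whenever }t\le\tau_k. \tag{1}$$

### C. False Discovery Rate

Define
$$\mathrm{FDR}_t=\mathbb E\left[\frac{|D_{t+1}\cap N_t|}{|D_{t+1}|\vee1}\right],\qquad \mathrm{maxFDR}=\sup_{t\ge1}\mathrm{FDR}_t .$$
The target is $\mathrm{maxFDR}\le\alpha$ for a given $\alpha\in(0,1)$.

## III. Methods

### A. Detection Procedure

Starting from $S_{k,0}=0$, set
$$S_{k,t}=\begin{cases}(1+S_{k,t-1})L_{k,t},&k\in A_t,\\ S_{k,t-1},&k\notin A_t,\end{cases}\qquad E_{k,t}=\frac{S_{k,t}}t. \tag{2}$$
This is the recursion on which the proofs in [9, Appendix A] rest. Example V.2 discusses the closed form. For an active sensor,
$$E_{k,t}=w_{k,t}L_{k,t},\qquad w_{k,t}=\frac{1+S_{k,t-1}}t, \tag{3}$$
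where $w_{k,t}>0$ is determined by the history.

Given positive $\mathcal G_t$-measurable factors $b_{k,t}$, form the scores
$$Y_{k,t}=\alpha\, b_{k,t}E_{k,t},\qquad k\in A_t.$$
Let $R_t$ be the largest $r\in\{1,\dots,|A_t|\}$ such that at least $r$ scores are at least $K/r$, or $0$ if there is no such $r$. The set $D_{t+1}$ consists of the $R_t$ sensors with the largest scores. Thus $R_t$ is nondecreasing in each score, and
$$k\in D_{t+1}\quad\Longrightarrow\quad Y_{k,t}\ge K/R_t\ge1. \tag{4}$$
SHEREF is the case $b_{k,t}=1$.

### B. Boosting Procedure

Let $\mathbb E_0$ and $P_0$ denote integration of $X_{k,t}$ against $f_{0,k,t}$ with the history fixed. Since $\mathbb E_0[E_{k,t}]=w_{k,t}$, the boosting constraints of [9] are
$$\text{SHEREF-GD:}\qquad \mathbb E_0\big[Y_{k,t}1_{(Y_{k,t}\ge1)}\big]\le\alpha w_{k,t}, \tag{5}$$
$$\text{SHEREF-TIPD:}\qquad y\,P_0(Y_{k,t}\ge y)\le\alpha w_{k,t}\quad\text{for all }y\in[1,K]. \tag{6}$$

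The factor $1$ satisfies (5), and it satisfies (6) by Markov's inequality. Each boosted procedure takes the supremum of the factors satisfying its constraint, lowered slightly if it is not attained. Both left sides are nondecreasing in the factor, so this choice satisfies the constraint. An infinite supremum is read with $\infty\cdot0=0$, and the constraint then holds by monotone convergence. We use nothing else about the choice of factors.

SHEREF-TIPD needs one more assumption. Call $B\subseteq[0,\infty)^{A_t}$ *decreasing* if $\ell\in B$ and $0\le\ell'\le\ell$ coordinatewise imply $\ell'\in B$.

**Assumption III.1** (Positive dependence). For each $t$ and almost every history, the conditional law of $\mathbf L_t=(L_{j,t})_{j\in A_t}$ has the following property. For every $k\in A_t\cap N_t$ and every decreasing Borel set $B$, the function
$$x\mapsto P(\mathbf L_t\in B\mid L_{k,t}\ge x,\ \mathcal G_t)$$
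is nonincreasing over those $x\ge0$ with $P(L_{k,t}\ge x\mid\mathcal G_t)>0$.

This is the second part of the TIPD condition [9, Assumption III.1], required here only for unchanged sensors $k$. We omit the first part, which asks that $X_{k,t}$ be independent of $\mathcal F_{t-1}$.

## IV. Theoretical Results

We begin with the mean of the statistic before the change. It equals the expected fraction of time for which the sensor has been active.

**Theorem IV.1.** Under Assumption II.1, for every $t\ge1$ and $k\in N_t$,
$$\mathbb E[E_{k,t}]=\frac1t\sum_{s=1}^tP(k\in A_s)\le1 .$$

*Proof.* Given in Appendix A. ∎

The main theorem treats the three procedures together.

**Theorem IV.2.** Under Assumptions II.1 and II.2, SHEREF and SHEREF-GD satisfy
$$\mathrm{FDR}_t\le\frac{\alpha}{Kt}\sum_{s=1}^t\mathbb E|A_s\cap N_t|\le\alpha\quad\text{for all }t\ge1, \tag{7}$$
and hence $\mathrm{maxFDR}\le\alpha$. If Assumption III.1 holds as well, the same conclusions hold for SHEREF-TIPD.

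*Proof.* Given in Appendix A. ∎

The hypotheses of [9] imply ours, so these statements contain Theorems IV.1–IV.3 of [9] for the statistic (2). The table shows what becomes of each step in the earlier proof for the boosted procedures.

| Step in [9] | Present proof |
|---|---|
| Threshold representation of e-BH (Lemma B.1 there, from [10]) | Implication (4), read off the definition |
| Rounding the statistics to a grid | Not needed |
| Building a p-value from an independent copy and transferring positive dependence to it (Lemma B.3 there) | Not needed |
| Validity of that p-value, in three cases (Lemma B.4 there) | Not needed |
| Conditional superuniformity lemma (Lemma B.2 there, from [11]) | Disjoint subintervals of $[0,1]$ have total length at most one |

Time independence enters [9] through the independent copy, so it disappears together with that step. One could instead condition on the history and quote a weighted Benjamini–Hochberg theorem, in the manner of [13]. That route would still need valid p-values, a check of their positive dependence, and the proof of the quoted theorem.

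## V. Examples

The first example gives serially dependent models for which SHEREF-TIPD is now justified. Neither example is used in the proof.

**Example V.1** (Gaussian data with dependence across time). Suppose that, given $\mathcal G_t$, the active observations are jointly Gaussian with a known covariance matrix $\Sigma$ whose diagonal is positive. Sensor $k$ has mean $m_k$ before its change and $m_k+d_k$ afterwards. Here $m_k$ and $d_k$ are known functions of $t$ and the history. Assumption III.1 holds if
$$d_jd_k\Sigma_{jk}\ge0\qquad\text{for all }j,k\in A_t.$$

To check this, fix the history and use the Gaussian regression argument of [14]. The variables
$$Z_j=\log L_{j,t}=\frac{d_j(X_{j,t}-m_j)-d_j^2/2}{\Sigma_{jj}}$$
are jointly Gaussian with nonnegative covariances. If $d_k=0$, then $L_{k,t}=1$ and there is nothing to prove for sensor $k$. Otherwise $Z=cZ_k+W$, where $c\ge0$ coordinatewise and $W$ is independent of $Z_k$. For decreasing $B$, the function $z\mapsto P(\mathbf L_t\in B\mid Z_k=z)$ is therefore nonincreasing. Its average over $\{Z_k\ge z\}$ is also nonincreasing in $z$, because raising $z$ discards its largest values.

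This covers a change of autoregressive coefficient with independent Gaussian innovations. It also covers a common intercept shift in a vector autoregression with nonnegatively correlated Gaussian innovations. Both generally violate time independence.

The second example explains why the recursion must be taken as the definition.

**Example V.2** (The closed form does not control the FDR). Equation (7) of [9] prints the statistic as
$$\widehat E_{k,t}=\frac1t\sum_{s=1}^t\ \prod_{s\le i\le t:\ k\in A_i}L_{k,i}.$$
Unrolling (2) gives the same sum restricted to those $s$ with $k\in A_s$. The two agree for a sensor that has been active throughout. For a sensor first activated at time $t$, however, $\widehat E_{k,t}=tE_{k,t}$.

Take $K=1$, $\alpha=1/3$ and two sensors that never change. All observations are independent, with $X_{1,t}\sim\mathrm{Bernoulli}(1/2)$ and $X_{2,t}\sim\mathrm{Bernoulli}(1/3)$. Both post-change laws are the point mass at $1$, so $L_{1,t}=2X_{1,t}$ and $L_{2,t}=3X_{2,t}$. Start with sensor 1. Keep it if $X_{1,1}=1$, and otherwise replace it by sensor 2. Every assumption of [9] holds, since positive dependence is automatic for a single active sensor.

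In either case, the sensor $k$ that is active at time 2 has $\widehat E_{k,2}=3X_{k,2}$. It is falsely detected whenever $X_{k,2}=1$, so
$$\mathrm{FDR}_2=\frac12\cdot\frac12+\frac12\cdot\frac13=\frac5{12}>\alpha .$$
Boosting only adds detections, so all three procedures fail with $\widehat E$. With the statistic (2), SHEREF has $\mathrm{FDR}_2=1/4$ in this example.

## VI. Conclusion

FDR control for SHEREF and its boosted versions rests on two facts. An unchanged sensor contributes at most $\alpha/K$ times the mean of its statistic, and these means sum to at most $K$ because at most $K$ sensors are active at once. The first fact is proved with the history fixed, so dependence across time plays no role.

It remains of interest to determine how far Assumption III.1 can be relaxed. For instance, we do not establish the validity of SHEREF-TIPD in the second simulation model of [9], whose innovations have correlations of both signs.

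## Appendix A. Proofs of the Results in Section IV

*Proof of Theorem IV.1.* For $s\le t\le\tau_k$, equations (1) and (2) give
$$\mathbb E[S_{k,s}\mid\mathcal G_s]=S_{k,s-1}+1_{(k\in A_s)}.$$
Take expectations, iterate from $S_{k,0}=0$, and divide by $t$. ∎

*Proof of Theorem IV.2.* Fix $t$ and put $U_k=1_{(k\in D_{t+1})}/(R_t\vee1)$. It suffices to show that
$$\mathbb E[U_k\mid\mathcal G_t]\le\frac\alpha K\,\mathbb E[E_{k,t}\mid\mathcal G_t]\qquad\text{for }k\in N_t. \tag{8}$$
Indeed, all terms are nonnegative, so (8), Theorem IV.1 and Assumption II.2 give
$$\mathrm{FDR}_t=\sum_{k\in N_t}\mathbb E[U_k]\le\frac\alpha{Kt}\sum_{k\in N_t}\sum_{s=1}^tP(k\in A_s)=\frac\alpha{Kt}\sum_{s=1}^t\mathbb E|A_s\cap N_t|\le\alpha .$$

To prove (8), fix the history, let $P$ and $\mathbb E$ refer to the conditional law, and drop the time index. The set $A$ and all the $w_j$ and $b_j$ are now constants. If $k\notin A$, then $U_k=0$. So let $k\in A$. Its observation has the pre-change density, so the constraint (5) or (6) holds under $P$, and the right side of (8) equals $\alpha w_k/K$.

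*SHEREF and SHEREF-GD.* By (4), $U_k\le Y_k1_{(Y_k\ge1)}/K$. Taking expectations and using (5) gives (8).

*SHEREF-TIPD.* Let $H_r=\{Y_k\ge K/r\}$, and let $J$ be the set of $r\in\{1,\dots,|A|\}$ with $P(H_r)>0$. By (4), and then (6) at $y=K/r$,
$$\mathbb E[U_k]\le\sum_{r\in J}\frac{P(H_r)}r\,P(R=r\mid H_r)\le\frac{\alpha w_k}K\sum_{r\in J}P(R=r\mid H_r). \tag{9}$$
Since $Y_j=\alpha b_jw_jL_j$, the count $R$ is a nondecreasing function of $\mathbf L$. Thus $\{R\le r\}$ is the event that $\mathbf L$ lies in a decreasing set. For finite $b_k$ we have $H_r=\{L_k\ge K/(r\alpha b_kw_k)\}$, and this threshold falls as $r$ grows. Assumption III.1 therefore gives
$$P(R\le r\mid H_r)\le P(R\le r\mid H_s)\qquad\text{for }r<s\text{ in }J. \tag{10}$$
If $b_k=\infty$, all the $H_r$ coincide and (10) is trivial. By Lemma B.1 below, the last sum in (9) is at most one, which proves (8). ∎

## Appendix B. A Lemma for Theorem IV.2

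**Lemma B.1.** Let $R$ be a random variable and $J$ a finite set of integers. If events $H_r$, $r\in J$, have positive probability and satisfy (10), then $\sum_{r\in J}P(R=r\mid H_r)\le1$.

*Proof.* The term indexed by $r$ is the length of the interval
$$I_r=\big(P(R<r\mid H_r),\ P(R\le r\mid H_r)\big]\subseteq[0,1].$$
For $r<s$, (10) gives $P(R\le r\mid H_r)\le P(R<s\mid H_s)$, so $I_r$ lies to the left of $I_s$. The intervals are disjoint, and their lengths sum to at most one. ∎

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[2] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, pp. 22–46, 1963.

[3] S. W. Roberts, "A comparison of some control chart procedures," *Technometrics*, vol. 8, pp. 411–430, 1966.

[4] Y. Mei, "Efficient scalable schemes for monitoring a large number of data streams," *Biometrika*, vol. 97, pp. 419–433, 2010.

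[5] Y. Xie and D. Siegmund, "Sequential multi-sensor change-point detection," *Ann. Statist.*, vol. 41, pp. 670–692, 2013.

[6] J. Chen, W. Zhang, and H. V. Poor, "A false discovery rate oriented approach to parallel sequential change detection problems," *IEEE Trans. Signal Process.*, vol. 68, pp. 1823–1836, 2020.

[7] S. Dandapanthula and A. Ramdas, "Multiple testing in multi-stream sequential change detection," arXiv:2501.04130, version of October 2026.

[8] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[9] S. Lee, Y. Chen, and X. Li, "Sequential change point detection with FDR control in reconfigurable sensor networks," arXiv:2504.06526, 2025; accepted in *IEEE Trans. Inf. Theory*, 2026. All numbering and comments here refer to the arXiv version.

[10] R. Wang and A. Ramdas, "False discovery rate control with e-values," *J. R. Stat. Soc. Ser. B*, vol. 84, pp. 822–852, 2022.

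[11] G. Blanchard and E. Roquain, "Two simple sufficient conditions for FDR control," *Electron. J. Stat.*, vol. 2, pp. 963–992, 2008.

[12] N. Ignatiadis, R. Wang, and A. Ramdas, "Asymptotic and compound e-values: Multiple testing and empirical Bayes," arXiv:2409.19812, 2024.

[13] N. Ignatiadis, R. Wang, and A. Ramdas, "E-values as unnormalized weights in multiple testing," *Biometrika*, vol. 111, pp. 417–439, 2024.

[14] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, vol. 29, pp. 1165–1188, 2001.

[15] H. Finner, T. Dickhaus, and M. Roters, "On the false discovery rate and an asymptotically optimal rejection curve," *Ann. Statist.*, vol. 37, pp. 596–618, 2009.

[16] R. Wang, "Elementary proofs of several results on false discovery rate," arXiv:2201.09350, 2022.
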